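# A Short Order-Theoretic Proof of Semilocal Convergence for the Newton–Kantorovich-Like S-iteration in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the semilocal convergence theorem of Sahu, Yao, Singh and Kumar for the Newton–Kantorovich-like S-iteration. The theorem concerns an $m$ times continuously differentiable operator whose initial data and $m$th derivative are majorized by a convex real function with a zero. We treat the operator and its majorant as a single map, which is convex for a natural order. The estimates, existence and uniqueness then follow from the fact that this map lies above its tangents.

**Keywords** Nonlinear operator equation · Newton's method · S-iteration process · Majorant function · Order convexity

**Mathematics Subject Classification** 65J15 · 47J25 · 65H10

## 1 Introduction

Many integral equations, boundary value problems and optimality conditions lead to a nonlinear equation in a Banach space, and Newton's method is the standard way of solving it. Kantorovich [1, 2] showed that suitable bounds at and around the starting point guarantee a solution and the convergence of the method. His majorant principle compares the iteration with Newton's method for a real function.

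In [3], Ezquerro, González and Hernández applied this principle under a bound on the $m$th derivative. In [4, 5], Ferreira and Svaiter simplified the classical analysis by means of regions in which the residual is dominated by the majorant; see also [6] for inexact steps.

The S-iteration originates in fixed point theory [7, 8], and Sahu [9] adapted it to Newton's method for real equations. In [10, Theorem 4.2], Sahu, Yao, Singh and Kumar proved its semilocal convergence in Banach spaces under the conditions of [3]. Their proof uses a separate study of the scalar iteration, a special treatment of the first step, an induction with repeated Taylor expansions of order $m$, and a second induction with quadratic estimates for uniqueness.

A different line of work studies the monotone convergence of Newton's method for convex operators on ordered spaces. It is due to Baluev [11], Vandergraft [12] and Ortega and Rheinboldt [13], and an affine invariant version was given by Potra and Rheinboldt [14].

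Our aim is to prove the whole of [10, Theorem 4.2] by this monotone argument. The space $X$ need not be ordered, because we work in $X\times\mathbb R$ with the order
$$(x,t)\le (y,s)\iff \|y-x\|\le s-t .$$
This order is familiar from Bishop and Phelps [15], and Edalat and Heckmann [16] used it, as the order of formal balls, to derive the contraction principle. For this order, the operator and its majorant together form one convex map, and the two iterations form one increasing sequence. Neither the order nor the monotone argument is ours. Our contribution is their combination to prove the majorant theorem, which we have not seen elsewhere.

Section 2 recalls the methods and the conditions, and Section 3 lists the rules for the order. Section 4 contains the theorem, its proof and a comparison with earlier proofs. Section 5 gives an example.

## 2 Newton Methods

Let $X$ and $Y$ be Banach spaces, $D\subset X$ open and convex, and $F:D\to Y$ an operator with Fréchet derivatives $F'_x,F''_x,\dots,F^{(m)}_x$. Newton's method for the equation
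$$F(x)=0 \tag{1}$$
is
$$w_{n+1}=w_n-F'^{-1}_{w_n}F(w_n),\qquad n\in\mathbb N_0=\mathbb N\cup\{0\}. \tag{2}$$
The conditions of [3, 10] compare $F$ near $x_0\in D$ with a real function $f\in C^{(m)}([t_0,c])$:

**(C1)** $\|F'^{-1}_{x_0}\|\le -1/f'(t_0)$ and $\|F'^{-1}_{x_0}F(x_0)\|\le -f(t_0)/f'(t_0)$.

**(C2)** $\|F^{(j)}_{x_0}\|\le f^{(j)}(t_0)$ for $2\le j\le m-1$, and $\|F^{(m)}_x\|\le f^{(m)}(t)$ whenever $x\in D$, $t\in[t_0,c]$ and $\|x-x_0\|\le t-t_0$.

For parameters $\alpha_n$, the scalar S-iteration [9] is
$$u_n=t_n-\frac{f(t_n)}{f'(t_n)},\qquad s_n=(1-\alpha_n)t_n+\alpha_nu_n,\qquad t_{n+1}=s_n-\frac{f(s_n)}{f'(s_n)},\qquad n\in\mathbb N_0. \tag{3}$$

## 3 Preliminaries

We write $B(X,Y)$ for the bounded linear operators from $X$ to $Y$, and $B_r[x]$, $B_r(x)$ for closed and open balls. As usual, $F^{(j+1)}_x$ is identified isometrically with a linear operator from $X$ into the space of bounded $j$-linear operators.

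**Definition 3.1** A *pair* is an element $(u,\sigma)$ of $Z\times\mathbb R$, where $Z$ is a Banach space. We write $(u,\sigma)\ge0$ if $\|u\|\le\sigma$, and $p\le q$ if $q-p\ge0$. Pairs whose first entry is a bounded linear operator are applied, composed and inverted entry by entry:
$$(L,\ell)(u,\sigma)=(Lu,\ell\sigma).$$
The pair $(I,1)$ is also denoted by $I$.

**Lemma 3.1**

(i) *Sums, nonnegative multiples, limits and integrals of nonnegative pairs are nonnegative. In particular, $\le$ is transitive.*

(ii) *Products of nonnegative pairs are nonnegative. In particular, applying a nonnegative pair preserves inequalities.*

(iii) *If $T=(L,\ell)\in B(X,X)\times\mathbb R$ satisfies $\ell>0$ and $T\le I$, then $T$ is invertible and $T^{-1}\ge0$.*

(iv) *An increasing sequence of pairs with bounded real entries converges, and its limit lies above every term.*

*Proof* Part (i) follows from the triangle inequality and continuity of the norm, and (ii) from $\|Lu\|\le\|L\|\|u\|$. In (iii) we have $\|I-L\|\le1-\ell<1$, so $T^{-1}=\sum_{k\ge0}(I-T)^k\ge0$. In (iv) the real entries converge, and their differences dominate the norms of the differences of the first entries. Hence the sequence is Cauchy, and the last assertion follows from (i). □

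We use (i) and (ii) without further mention.

## 4 Semilocal Convergence Analysis

**Algorithm 4.1** [10] Given $x_0\in D$ and a sequence $\{\alpha_n\}$ in $[0,1]$, put
$$y_n=x_n-F'^{-1}_{x_n}F(x_n),\qquad z_n=(1-\alpha_n)x_n+\alpha_ny_n,\qquad x_{n+1}=z_n-F'^{-1}_{z_n}F(z_n),\qquad n\in\mathbb N_0. \tag{4}$$

Throughout this section we make the following assumptions.

**(A1)** $X,Y$ are Banach spaces, $D\subset X$ is open and convex, and $x_0\in D$. The operator $F:D\to Y$ is $m\ge2$ times continuously Fréchet differentiable, and $F'^{-1}_{x_0}\in B(Y,X)$ exists.

**(A2)** $f\in C^{(m)}([t_0,c])$ satisfies $f(t_0)>0$, $f^{(j)}(t_0)>0$ for $2\le j\le m-1$, and $f^{(m)}>0$ on $[t_0,c]$. It has a zero in $]t_0,c[$, and $t^*$ is the smallest such zero.

**(A3)** Conditions (C1) and (C2) hold, and $B_r[x_0]\subset D$, where $r=t^*-t_0$.

Successive integration in (A2) gives $f''>0$, so $f$ is strictly convex. For $t_0\le t<t^*$ we therefore have $f(t)>0$ and $f(t)+f'(t)(t^*-t)<f(t^*)=0$. Hence
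$$f'(t)<0\quad\text{and}\quad t-\frac{f(t)}{f'(t)}<t^*\qquad\text{for } t_0\le t<t^*. \tag{5}$$

Let $p_0=(x_0,t_0)$, and let $P$ be the convex set of all $p=(x,t)\in D\times[t_0,c]$ with $p\ge p_0$. For $p\in P$ put
$$H(p)=(F(x),f(t)),\qquad H^{(j)}(p)=(F^{(j)}_x,f^{(j)}(t)).$$
When $H'(p)$ is invertible, put also
$$M(p)=-H'(p)^{-1},\qquad d(p)=M(p)H(p).$$
Thus $d(p)$ consists of the Newton corrections of $F$ at $x$ and of $f$ at $t$. Call $p=(x,t)\in P$ *admissible* if $t<t^*$, $H'(p)$ is invertible, $M(p)\ge0$ and $d(p)\ge0$.

In this notation, (C1) says that $p_0$ is admissible. Condition (C2) says that $H^{(j)}(p_0)\ge0$ for $2\le j\le m-1$ and that $H^{(m)}\ge0$ on $P$.

We show first that $H$ is convex for the order.

**Lemma 4.1** *We have $H^{(j)}\ge0$ on $P$ for $2\le j\le m$. If $p,q\in P$ and $p\le q$, then*
$$H'(p)\le H'(q)\qquad\text{and}\qquad H(q)\ge H(p)+H'(p)(q-p). \tag{6}$$

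*Proof* Let $v=q-p\ge0$ and $1\le j<m$. If $H^{(j+1)}\ge0$ on $P$, then
$$H^{(j)}(q)-H^{(j)}(p)=\int_0^1H^{(j+1)}(p+\theta v)\,v\,d\theta\ge0 .$$
For $j\ge2$, the choice $p=p_0$ gives $H^{(j)}(q)\ge H^{(j)}(p_0)\ge0$ for all $q\in P$. The first assertion follows by downward induction from $H^{(m)}\ge0$. The case $j=1$ then shows that $H'$ is increasing, and so
$$H(q)-H(p)-H'(p)v=\int_0^1\big(H'(p+\theta v)-H'(p)\big)v\,d\theta\ge0 .\qquad\square$$

Let $p$ be admissible. Applying $M(p)\ge0$ to the second inequality in (6) gives the inequality on which the proof rests:
$$q+M(p)H(q)\ \ge\ p+d(p)\qquad\text{for all } q\in P \text{ with } q\ge p. \tag{7}$$

**Lemma 4.2** *If $p$ is admissible and $0\le\lambda\le1$, then $p^+=p+\lambda d(p)$ is admissible and $p^+\ge p$.*

*Proof* Write $p=(x,t)$ and $p^+=(x^+,t^+)$. Since $d(p)\ge0$, we have $p^+\ge p\ge p_0$, and (5) gives $t^+<t^*$. Hence $x^+\in B_r[x_0]\subset D$ and $p^+\in P$.

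The pair $T=H'(p)^{-1}H'(p^+)$ has real entry $f'(t^+)/f'(t)>0$, and by (6),
$$I-T=M(p)\big(H'(p^+)-H'(p)\big)\ge0 .$$
So $T^{-1}\ge0$ by Lemma 3.1(iii). Consequently $H'(p^+)=H'(p)T$ is invertible, and $M(p^+)=T^{-1}M(p)\ge0$.

Finally, (7) with $q=p^+$ gives $M(p)H(p^+)\ge(1-\lambda)d(p)\ge0$. Therefore $d(p^+)=T^{-1}M(p)H(p^+)\ge0$. □

We can now prove the main theorem.

**Theorem 4.1** *Assume (A1)–(A3), and let $\{\alpha_n\}$ be a sequence in $[0,1]$. Then the following statements hold.*

(a) *The sequences (3) and (4) are well defined, and $x_n,z_n\in B_r[x_0]$ for all $n\in\mathbb N_0$. For $n\in\mathbb N$ and $2\le i\le m$,*

- (i) $\|z_{n-1}-x_{n-1}\|\le s_{n-1}-t_{n-1}$ *and* $\|F'^{-1}_{z_{n-1}}\|\le-1/f'(s_{n-1})$;
- (ii) $\|x_n-z_{n-1}\|\le t_n-s_{n-1}$ *and* $\|x_n-x_{n-1}\|\le t_n-t_{n-1}$;
- (iii) $\|F'^{-1}_{x_n}\|\le-1/f'(t_n)$, $\|F^{(i)}_{z_{n-1}}\|\le f^{(i)}(s_{n-1})$ *and* $\|F(x_n)\|\le f(t_n)$;
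- (iv) $\|F^{(i)}_{x_n}\|\le f^{(i)}(t_n)$.

(b) *The sequence $\{t_n\}$ increases to $t^*$, the sequence $\{x_n\}$ converges to a solution $x^*\in B_r[x_0]$ of (1), and*
$$\|x^*-x_n\|\le t^*-t_n\qquad\text{for all } n\in\mathbb N_0 .$$

(c) *The solution $x^*$ is unique in $B_r[x_0]$, also when $t^*$ is a double zero of $f$. If $f$ has another zero $t^{**}\in\,]t^*,c[$, then $x^*$ is unique in $B_{t^{**}-t_0}(x_0)\cap D$.*

*Proof* (a) With $p_n=(x_n,t_n)$ and $q_n=(z_n,s_n)$, the recursions (3) and (4) together read
$$q_n=p_n+\alpha_nd(p_n),\qquad p_{n+1}=q_n+d(q_n).$$
By Lemma 4.2 and induction, all these pairs are defined and admissible, and
$$p_0\le q_0\le p_1\le q_1\le\cdots. \tag{8}$$
This gives $x_n,z_n\in B_r[x_0]$ and the three bounds on distances. The bounds on inverses are the inequalities $M\ge0$, and those on higher derivatives are the inequalities $H^{(i)}\ge0$ of Lemma 4.1. By (6) and the definition of $p_n$,
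$$H(p_n)\ge H(q_{n-1})+H'(q_{n-1})(p_n-q_{n-1})=0, \tag{9}$$
which says that $\|F(x_n)\|\le f(t_n)$.

(b) The real entries in (8) are less than $t^*$. By Lemma 3.1(iv), the sequence (8) converges to a pair $p^*=(x^*,\tau)$ with $\tau\le t^*$ and $p^*\ge p_n$ for all $n$. In particular, $x^*\in B_r[x_0]\subset D$. Letting $n\to\infty$ in the equality in (9) gives $H(p^*)=0$. Thus $F(x^*)=0$ and $f(\tau)=0$, so $\tau=t^*$. The error bound is the inequality $p_n\le p^*$.

(c) Let $y\in B_r[x_0]$ solve (1). Then $q=(y,t^*)$ belongs to $P$, and $H(q)=0$. By (7), if $q$ lies above an admissible $p$, it lies above $p+d(p)$, hence above $p+\lambda d(p)$ for $0\le\lambda\le1$. So $q$ lies above every term of (8), and therefore $q\ge(x^*,t^*)$. This means that $y=x^*$.

Now let $y\in D$ solve (1), with $s:=t_0+\|y-x_0\|<t^{**}$. Applying (7) to $p=p_0$ and $q=(y,s)\in P$ gives
$$\big(y,\ s-f(s)/f'(t_0)\big)\ge p_0+d(p_0)\ge p_0 .$$
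Since $\|y-x_0\|=s-t_0$ and $f'(t_0)<0$, it follows that $f(s)\ge0$. By strict convexity, $f<0$ on $]t^*,t^{**}[$. Hence $s\le t^*$, that is, $y\in B_r[x_0]$, and so $y=x^*$. □

The choice $\alpha_n=0$ covers Newton's method, which is the setting of [3].

**Corollary 4.1** *Under (A1)–(A3), the sequence (2) with $w_0=x_0$ is well defined, stays in $B_r[x_0]$ and converges to $x^*$. Moreover, $\|x^*-w_n\|\le t^*-t_n$, where $\{t_n\}$ is the Newton sequence of $f$ starting from $t_0$.*

**Remark 4.1** (1) Theorem 4.1 contains every conclusion of [10, Theorem 4.2], with $t^*$ understood as the smallest zero in $]t_0,c[$, as in [10, Lemma 4.1]. That theorem assumes in addition that $m\ge3$, that $0<\alpha_n<1$, that $f'(t_0)\le-1$, and that $f$ has a critical point $s^*\in\,]t_0,c[$ with $f(s^*)\le0$. None of these assumptions is used here.

(2) Carrying the initial conditions from each iterate to the next goes back to Kantorovich [1]. The closest short proof we know is that of Ferreira and Svaiter [5], for Newton's method with a quadratic majorant. Their invariant regions correspond to the conditions $p\ge p_0$ and $H(p)\ge0$. The two stages of (c) correspond to their Corollaries 10 and 12; see also [6, Corollary 3.5].

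(3) The proof in [5] analyses the scalar iteration first. It then makes three separate norm estimates, for invariance, for uniqueness in the small ball and for uniqueness in the large ball. Here these are the single inequality (7), evaluated at $q=p^+$, $q=(y,t^*)$ and $q=(y,s)$. The two iterations converge by one monotone limit, and neither the damped steps nor the first step need separate treatment. The arguments of [4, 5] also give convergence rates, which are not part of the theorem proved here.

## 5 Numerical Example

The following example shows that the error bound can be attained. It also explains why admissibility is defined by $d(p)\ge0$ and not by $H(p)\ge0$.

**Example 5.1** Let $D=X=Y=\mathbb R^2$ with the maximum norm, and let
$$f(t)=\tfrac15(t-1)^2(t+3),\qquad F(u,v)=(f(u),\,10v-5).$$
Take $x_0=(0,0)$, $[t_0,c]=[0,2]$ and $m=3$. Then $F'_{x_0}=\operatorname{diag}(-1,10)$, and
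$$\|F'^{-1}_{x_0}\|=1,\qquad \|F'^{-1}_{x_0}F(x_0)\|=\tfrac35,\qquad \|F''_{x_0}\|=\tfrac25,\qquad \|F'''_x\|=\tfrac65 .$$
Thus (C1) and (C2) hold with equality, and (A1)–(A3) hold with the double zero $t^*=1$.

For any parameters $\alpha_n\in[0,1]$ we have $x_n=(t_n,\frac12)$ for $n\ge1$, and $x^*=(1,\frac12)$. Therefore
$$\|x^*-x_n\|=t^*-t_n\quad\text{and}\quad\|F(x_n)\|=f(t_n)\qquad\text{for } n\ge1 .$$
On the other hand, $\|F(x_0)\|=5>f(t_0)$. For $\alpha_0=\frac12$ we also have $\|F(z_0)\|=\frac52>f(s_0)$. So the inequality $H\ge0$ may fail until the first full Newton step has been taken.

## 6 Conclusions

Under (A1)–(A3), the pair $(F,f)$ is a convex map for the order of Definition 3.1, and the S-iteration together with its majorizing sequence is an increasing sequence of damped Newton iterates for this map. The tangent inequality and the Neumann series then give the full semilocal convergence theorem of [10].
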